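# A Level-Set Proof of the $K$-Benchmark Regret Bound for Randomized Network Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the randomized saddle-point algorithm of Sid-Ali, Lambadaris, Zhao, Shaikhet and Kheradmand for reserving network resources under a long-term budget. Their main theorem bounds the regret against the best fixed distribution that respects the budget on every window of $K$ slots. We give a short proof that uses no Lyapunov drift and no averaging over sliding windows. While the Lagrange multiplier stays above a given level, the algorithm spends nearly its whole budget, and the benchmark overspends by at most the budget of one window. Integrating over the level proves the theorem, with a smaller bound. We also show that the accompanying horizon-free bound on the constraint violations is false, and we prove a replacement.

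## I. Introduction

In online optimization, each decision is taken before the data that determine its cost are revealed. Performance is measured by the *regret*, the excess cost over a benchmark chosen in hindsight. Under a long-term budget the choice of benchmark matters. If it has to meet the budget only over the whole horizon, sublinear regret is in general incompatible with sublinear violation [5]. The *$K$-benchmark* of Liakopoulos et al. [3] avoids this obstacle by meeting the budget on every window of $K$ consecutive slots.

Sid-Ali et al. [1] applied this notion to resource reservation in a network of servers. Their main result [1, Theorem 5.2] is an explicit regret bound for a randomized saddle-point algorithm. Its proof follows the drift method of [4] and [3]. The drift of the squared multiplier is bounded and summed over a window. The benchmark's constraint values are split by sign, so that each multiplier can be compared with the first one in the window. A second sum runs over all windows, and the resulting multiple counting is undone by boundary estimates. The recent version [2] states a bound of the same form with other constants. For a different algorithm, Braverman et al. [6] handle window benchmarks by combining a block estimate of an earth mover's distance, summation by parts, and the regret bound of the dual gradient method.

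Our proof keeps one step of [1], the optimality condition of the primal update. The rest is replaced by a comparison of what the algorithm and the benchmark spend on an interval where the multiplier exceeds a level $s$. The closest idea we know is due to Gaitonde et al. [7], who show that a pacing bidder spends roughly at its target rate between two visits of its multiplier to zero. We use that observation at every level and combine the levels by the classical layer-cake formula. Our estimate for the benchmark is a burstiness bound in the sense of Cruz [8].

Sections II–IV recall the model, the benchmark and the algorithm. Section V states the results, and Section VI gives the counterexample to the violation bound of [1]. **The main result is Theorem 5.2, and its whole proof is in Appendices A and C.**

## II. Resource reservation in a network of servers

In the model of [1] there are $N$ servers. Reservations and requests lie in the finite set $\mathcal R=\prod_{n=1}^N\{1,\dots,m_n\}$. In slot $t$ the administrator reserves $A^t\in\mathcal R$, receives the requests $b^t\in\mathcal R$, and may then move jobs between servers. The request sequence is arbitrary.

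For a reservation $a$ and a request $b$, the reservation, violation and transfer costs are
$$
C_R(a)=\sum_n f_n^R(a_n),\qquad
C_V(a,b)=\sum_n f_n^V\Big(b_n-a_n-\sum_{m\ne n}\delta_{n,m}\Big),\qquad
C_T(a,b)=\sum_n\sum_{m\ne n}f_n^T(\delta_{n,m}).
$$
The functions $f_n^R,f_n^V,f_n^T$ are nonnegative. The transfers satisfy $0\le\delta_{n,m}\le\min\{(b_n-a_n)^+,(a_m-b_m)^+\}$ and are chosen to minimize $C:=C_V+C_T$. The aim is a small reservation cost, with the time average of $C$ kept below a budget $v>0$.

## III. Randomized reservations and the $K$-benchmark

The reservation $A^t$ is drawn from a distribution $P^t$ in the simplex $\mathcal P(\mathcal R)$, whose squared Euclidean diameter is at most $2$. The expected costs are the linear functions
$$
F(P)=\mathbb E_P[C_R(A)],\qquad G_t(P)=\mathbb E_P[C(A,b^t)].
$$
For $1\le K\le T$, the benchmark $P_*^K$ minimizes $F(P)$ subject to
$$
\sum_{k=t}^{t+K-1}G_k(P)\le Kv,\qquad t=1,\dots,T-K+1. \tag{1}
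$$
The regret and the cumulative constraint violation are
$$
R_T^K=\sum_{t=1}^T\big(F(P^t)-F(P_*^K)\big),\qquad
\Upsilon_T=\sum_{t=1}^T\big(G_t(P^t)-v\big).
$$
If some point mass satisfies (1), let $A_K^*$ be a cheapest such reservation. The realized regret is then $\tilde R_T^K=\sum_{t=1}^T\big(C_R(A^t)-C_R(A_K^*)\big)$.

We work under the assumptions of [1].

**Assumptions 1.**

1. The nonnegative costs $C_R$, $C_V$ and $C_T$ are at most $\Theta$. Thus $0\le F\le\Theta$ and $0\le G_t\le2\Theta$.
2. There are $\tilde P\in\mathcal P(\mathcal R)$ and $\eta>0$ with $\mathbb E_{\tilde P}[C(A,b)]\le v-\eta$ for all $b\in\mathcal R$.

In the regret bound, the second assumption serves only to make (1) feasible.

## IV. The online Lagrange multipliers algorithm

Fix step sizes $\alpha,\mu>0$. Start from any $P^0\in\mathcal P(\mathcal R)$ and $b^0\in\mathcal R$, and from $\lambda_1=0$. For $t\ge1$, Algorithm 1 of [1] sets
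$$
P^t=\operatorname*{arg\,min}_{P\in\mathcal P(\mathcal R)}\Big\{F(P)+\lambda_t\big(G_{t-1}(P)-v\big)+\frac1{2\alpha}\|P-P^{t-1}\|^2\Big\}, \tag{2}
$$
$$
\lambda_{t+1}=\big(\lambda_t+\mu(u_t-v)\big)^+,\qquad\text{where }u_t:=G_{t-1}(P^t). \tag{3}
$$
Up to scaling, this is the virtual-queue method of [4] and [3] for linear costs. We call $u_t$ the algorithm's *spending* in slot $t$. It is computed from the previous request $b^{t-1}$. In one slot the multiplier rises by at most
$$
\varrho:=\mu(2\Theta-v)^+.
$$

## V. Performance analysis

We state the violation bound first and the regret bound second. Neither depends on the other. The proofs are in the appendices.

### A. Constraint violation bound

If $v>2\Theta$, then $\lambda_t\equiv0$ and $\Upsilon_T\le0$. In this subsection we therefore take $v\le2\Theta$. Put
$$
L=\frac1\eta\Big(\Theta+\frac\mu2(4\Theta^2+v^2)\Big),\qquad \varrho'=\max\{\varrho,\mu\eta\}.
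$$

**Theorem 5.1.** *For all $t,T\ge1$,*
$$
\lambda_t\le\bar\lambda:=L+\sqrt{\varrho^2+\frac{\varrho'}{\alpha\eta}},\qquad
\Upsilon_T\le\frac{\bar\lambda}\mu+\alpha|\mathcal R|\Theta^2(1+\bar\lambda)T.
$$
*If $v+\eta\le2\Theta$, then for every positive integer $\aleph$,*
$$
\bar\lambda\le L+\frac1{2\alpha\eta(\aleph+1)}+\frac{\varrho(\aleph+2)}2. \tag{4}
$$

*Proof.* See Appendix B.

**Remark 1.** Theorem 5.1 of [1] asserts $\lambda_t\le\theta\aleph$ and $\Upsilon_T\le\theta\aleph/\mu$. Here $\theta\aleph$ is the larger of $\varrho\aleph$ and the right side of (4) increased by $\alpha\Theta^2/(4\eta)$. The second assertion is false (Section VI). The first follows from (4) when $v+\eta\le2\Theta$.

In the remaining range we have $v>\Theta$, because $\eta\le v$. This range is trivial if only blocked or moved jobs are charged, that is, if $f_n^T(0)=0$ and $f_n^V(x)=0$ for $x\le0$. Indeed, making no transfer gives $C(a,b)\le C_V(a\wedge b,b)\le\Theta<v$, where $a\wedge b$ is the coordinatewise minimum, and so $\lambda_t\equiv0$. Without that convention, we claim only $\lambda_t\le\bar\lambda$ in this range.

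### B. Regret against the $K$-benchmark

**Theorem 5.2.** *For all $\alpha,\mu>0$, all $1\le K\le T$ and every request sequence,*
$$
R_T^K\le\frac1\alpha+2\mu\Theta^2K(T-K)+(K-1)\Theta. \tag{5}
$$

*Proof.* See Appendix C.

The bound of [1, Theorem 5.2] is
$$
R_T^K\le\frac1\alpha+(T-K)\Big(\frac{\mu K}2(4\Theta^2+v^2)+\frac{\alpha\Theta^2}4\Big)+K(K-1)\Theta+\mu(2\Theta+v)^2\frac{(K-1)(2K-1)}6 .
$$
Its first three terms are at least the three terms of (5), and its fourth is nonnegative. So (5) implies it for all values of the parameters.

**Corollary 5.1.** *Suppose that $A_K^*$ exists, and let $0<\delta<1$. With probability at least $1-\delta$,*
$$
\tilde R_T^K\le R_T^K+\Theta\sqrt{2T\log(1/\delta)}.
$$

*Proof.* See Appendix D.

**Remark 2.** In [2], the updates begin at slot $2$ with $\lambda_2=0$. The proof of Theorem 5.2 applies from that slot on, and slot $1$ costs at most $\Theta$. This gives (5) with $K\Theta$ in place of $(K-1)\Theta$. That is termwise at most the quantity
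$$
\frac1\alpha+(T-K)\Big(\mu BK+\frac{\alpha|\mathcal R|\Theta^2}8\Big)+K\Theta+\mu B\frac{(K-1)(2K-1)}6,\qquad B=\tfrac12(4\Theta^2+v^2),
$$
of [2, Theorem 4.2]. With Corollary 5.1, that theorem follows too. Our comparison with [2] concerns its statements only.

**Remark 3.** Fix the network and take $\alpha=\mu=(KT)^{-1/2}$. Then $\bar\lambda=O(1)$, and both $R_T^K$ and $\Upsilon_T$ are at most $O(\sqrt{KT})$. Both bounds are sublinear when $K=o(T)$.

## VI. An example with linear violation

For any $\alpha,\mu>0$, the following instance has $\Upsilon_T\to\infty$. Take one server with $\mathcal R=\{1,2\}$ and
$$
C_R(a)=a,\qquad C_V(a,b)=(b-a)^+,\qquad C_T=0.
$$
Let $q=\min\{1,\alpha/2\}$ and $v=q/4$. Assumptions 1 hold with $\Theta=2$, $\eta=v$, and $\tilde P$ the point mass at $2$. Let $b^t=2$ for odd $t$ and $b^t=1$ for even $t\ge0$. Write $p_t$ for the mass of $P^t$ at $1$.

For odd $t$ we have $G_{t-1}\equiv0$, so (2) minimizes $-p+(p-p_{t-1})^2/\alpha$ over $p\in[0,1]$. Hence
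$$
G_t(P^t)=p_t=\min\{1,p_{t-1}+\alpha/2\}\ge q.
$$
At least half of the slots $1,\dots,T$ are odd, so $\Upsilon_T\ge qT/2-vT=qT/4$.

This contradicts the bound $\Upsilon_T\le\theta\aleph/\mu$ of [1], whose right side does not depend on $T$. The multiplier records $G_{t-1}(P^t)$, whereas $\Upsilon_T$ records $G_t(P^t)$. The later statement [2, Theorem 4.1] does depend on $T$, and the example does not affect it.

## VII. Conclusion

The $K$-benchmark regret bound follows from the optimality of the primal step and a comparison of spending on the level sets of the multiplier. The window length enters the comparison only through the amount by which the benchmark can overspend on an interval. The resulting bound has no term that grows with $\alpha$ or with the number of reservations. The violation bound, in contrast, needs a term that grows with the horizon when the step sizes are fixed.

## Appendix

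### A. Technical results

The first fact is the standard inequality for a proximal step; see, e.g., [4].

**Lemma A.1.** *For all $P\in\mathcal P(\mathcal R)$ and $1\le i\le j$,*
$$
\sum_{t=i}^j\Big(F(P^t)-F(P)+\lambda_t\big(u_t-G_{t-1}(P)\big)\Big)\le\frac1\alpha .
$$

*Proof.* Since $F$ and $G_{t-1}$ are linear, the first-order optimality condition for (2) reads
$$
F(P^t)-F(P)+\lambda_t\big(u_t-G_{t-1}(P)\big)\le\frac1\alpha\langle P^t-P^{t-1},P-P^t\rangle. \tag{6}
$$
The right side is at most $\frac1{2\alpha}\big(\|P-P^{t-1}\|^2-\|P-P^t\|^2\big)$. These terms telescope, and $\|P-P^{i-1}\|^2\le2$. $\square$

Fix a last slot $\tau$ and a level $s>0$. A *run at level $s$* is a maximal interval $\{i,\dots,j\}\subseteq\{1,\dots,\tau\}$ on which $\lambda_t>s$. Since $\lambda_1=0$, a run has $i\ge2$ and $\lambda_{i-1}\le s$. Inside a run the multiplier is positive, so the truncation in (3) is inactive. Thus
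$$
0<\lambda_i-s\le\varrho,\qquad \lambda_{t+1}-\lambda_t=\mu(u_t-v)\quad(i\le t<j). \tag{7}
$$

### B. Proof of Theorem 5.1

*The multipliers.* As in [4] and [9], we compare with a strictly feasible decision over an interval on which the multiplier is large. Put
$$
x_t=u_t-v,\qquad e_t=\lambda_t-L,\qquad \kappa=1+\mu\eta/\varrho'.
$$
Then $2\mu\eta/\varrho'\le\kappa\le2$. From $\mu x_t\le\varrho'$ we get $x_t+\eta\ge\kappa x_t$. We also have $\kappa x_t^2\le4\Theta^2+v^2$. For $x_t\ge0$ this follows from $\kappa x_t^2\le x_t(x_t+\eta)\le u_t^2$, and for $x_t<0$ from $\kappa x_t^2\le2v^2$.

Suppose $e_j>0$. Take $\tau=j$, and let $\{i,\dots,j\}$ be the last run at level $L$. By (7), $0<e_i\le\varrho$, so we may assume $e_j>e_i$. For $i\le t<j$,
$$
\begin{aligned}
\lambda_t(x_t+\eta)-\Theta
&=Lx_t+e_t(x_t+\eta)+\tfrac\mu2(4\Theta^2+v^2)\\
&\ge Lx_t+\kappa\big(e_tx_t+\tfrac\mu2x_t^2\big)\\
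&=\frac L\mu(e_{t+1}-e_t)+\frac\kappa{2\mu}(e_{t+1}^2-e_t^2).
\end{aligned}
$$
By Lemma A.1 with $P=\tilde P$, the left sides sum to at most $1/\alpha$. Since $e_j>e_i$, we obtain
$$
e_j^2\le e_i^2+\frac{2\mu}{\kappa\alpha}\le\varrho^2+\frac{\varrho'}{\alpha\eta},
$$
that is, $\lambda_j\le\bar\lambda$.

If $v+\eta\le2\Theta$, then $\varrho'=\varrho>0$. Inequality (4) follows from $\sqrt X\le X/(2y)+y/2$ with $X=\varrho^2+\varrho/(\alpha\eta)$ and $y=\varrho(\aleph+1)$.

*The violations.* This step follows [4, Theorem 3]. Put $M=\Theta\sqrt{|\mathcal R|}$. Since $|C_R|\le\Theta$ and $|C-\Theta|\le\Theta$, both $F$ and $G_t$ are $M$-Lipschitz on the simplex. Applying (6) at slot $t+1$ with $P=P^t$ gives $\|P^{t+1}-P^t\|\le\alpha M(1+\bar\lambda)$. Hence, by (3),
$$
G_t(P^t)-v\le u_{t+1}-v+\alpha M^2(1+\bar\lambda)\le\frac{\lambda_{t+2}-\lambda_{t+1}}\mu+\alpha M^2(1+\bar\lambda).
$$
Sum over $t=1,\dots,T$. $\square$

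### C. Proof of Theorem 5.2

Let $\tau=T-K+1$, and let $z_t=G_{t-1}(P_*^K)$ be the benchmark's spending. Each of the last $K-1$ slots adds at most $\Theta$ to the regret. Lemma A.1 on the first $\tau$ slots therefore gives
$$
R_T^K\le\frac1\alpha+(K-1)\Theta+\sum_{t=1}^\tau\lambda_t(z_t-u_t). \tag{8}
$$

Consider a run $\{i,\dots,j\}$ at level $s>0$. The indices $i-1,\dots,j-1$ are covered by $\lfloor(j-i)/K\rfloor+1$ consecutive windows of length $K$, the first starting at $i-1$. All these windows start in $\{1,\dots,T-K\}$, so (1) applies to them. As costs are nonnegative,
$$
\sum_{t=i}^jz_t\le(j-i)v+Kv.
$$
For the algorithm, $u_j\ge0$, (7) and $\lambda_j>s$ give
$$
\sum_{t=i}^ju_t\ge(j-i)v+\frac{\lambda_j-\lambda_i}\mu\ge(j-i)v-\frac{\lambda_i-s}\mu .
$$
So the sum of $z_t-u_t$ over the run is at most $Kv+w/\mu$, where $w=\lambda_i-s$.

Now write $\lambda_t=\int_0^\infty\mathbf 1\{\lambda_t>s\}\,ds$ and group the runs by their first slot. At each level, a slot $i\in\{2,\dots,\tau\}$ starts at most one run, and by (7) it does so only if $0<w\le\varrho$. There are $T-K$ such slots, so
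$$
\sum_{t=1}^\tau\lambda_t(z_t-u_t)
=\int_0^\infty\sum_{t\le\tau:\ \lambda_t>s}(z_t-u_t)\,ds
\le(T-K)\int_0^\varrho\Big(Kv+\frac w\mu\Big)dw .
$$
The last integral is at most
$$
K\int_0^\varrho\Big(v+\frac w\mu\Big)dw=\frac{\mu K}2(4\Theta^2-v^2)^+\le2\mu\Theta^2K.
$$
Substituting in (8) proves (5). $\square$

### D. Proof of Corollary 5.1

This is the argument of [1]. The Azuma–Hoeffding inequality [10] states that martingale differences with $|X_t|\le\Theta$ satisfy
$$
\mathbb P\Big(\sum_{t=1}^TX_t>x\Big)\le e^{-x^2/(2T\Theta^2)},\qquad x>0.
$$
It applies to $X_t=C_R(A^t)-F(P^t)$. The point mass at $A_K^*$ satisfies (1), so $F(P_*^K)\le C_R(A_K^*)$. Hence $\tilde R_T^K\le R_T^K+\sum_{t=1}^TX_t$. Take $x=\Theta\sqrt{2T\log(1/\delta)}$. $\square$
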